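\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\BSP}{\texttt{BSP}}
\newcommand{\Um}{\mathcal{U}_m}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title[A short proof for the PoS fee mechanism]{A Short Proof of the Tang--Yao Theorem on Proof-of-Stake Transaction Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of a theorem of Tang and Yao on transaction fees under the
proof-of-stake (PoS) protocol, in a model where unconfirmed overbids are penalized and the miner
values the long-run growth of its stake.
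The theorem says that the burning second-price auction $\BSP(\theta)$ is user and miner incentive
compatible (UIC and MIC) and side contract proof against up to $c$ users ($c$-SCP),
provided that bids are multiples of a large enough tick, the honest losing bids in a block have a
bounded sum, and $\theta$ is at most an explicit threshold.
We keep the same hypotheses and the same threshold.
The original proof follows a deviation one bid at a time, through a series of cases.
Here all bids and values are truncated at the final price and then added up, which gives one
inequality for every combination of censored, fake and untruthful bids.
The miner's long-run utility is obtained from an elementary identity, with no martingale
convergence theorem.
\end{abstract}

\maketitle

\textit{Key words}: Proof of stake, transaction fee mechanism, burning second-price auction,
collusion, truncation, P\'olya urn.

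\section{Introduction}

Space in a block is sold by auction, and the auction is run by a miner who has an interest in its
outcome. The miner can leave bids out, make up bids, or pay users to change theirs.
A {\em transaction fee mechanism} (TFM) is therefore asked to meet three requirements
\cite{CS23, LSZ22, Rou20}:
\begin{itemize}[itemsep=3pt]
\item {\em User incentive compatibility} (UIC): a user facing an honest miner gains nothing by deviating.
\item {\em Miner incentive compatibility} (MIC): the miner alone gains nothing by deviating.
\item {\em Side contract proofness} ($c$-SCP): neither does a coalition of the miner and at most $c$ users.
\end{itemize}

Chung and Shi \cite{CS23} proved that no non-trivial TFM with a finite block meets all three when
unconfirmed bids are free. They also showed that their {\em burning second-price auction} does meet
them under the {\em strict $\gamma$-utility}, which charges an unconfirmed bid a fraction $\gamma$
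of its excess over its value.
Tang and Yao \cite{TY23} carried this result over to the proof-of-stake (PoS) protocol, where fees
add to the miner's stake and hence to its chance of mining again.
They found that the miner's long-run utility jumps at the honest level of fees, so that a tiny
overbid can benefit a coalition.
Their main theorem \cite[Theorem 4.2]{TY23} restores the three properties by means of a tick size
$\Delta$, a bound on the honest losing bids, and a small enough auction parameter $\theta<\gamma$.
Discrete bids had been used earlier, in another TFM, by Gafni and Yaish \cite{GY22}.

The purpose of this note is to simplify the proof of that theorem, restated below as
Theorem \ref{thm:main}. There are two simplifications.
\begin{itemize}[itemsep=3pt]
\item
{\em The auction.}
In \cite{TY23}, MIC is checked in four cases. For $c$-SCP, a deviation is broken into deletions,
replacements by fake bids, and changes of real bids. Each move is analyzed according to the ranks
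involved, and a further argument deals with repeated moves.
We look only at the final block. Truncating at its price reduces the analysis to a comparison of
two sums (Proposition \ref{prop:key}), which serves for both MIC and $c$-SCP.
This is the main point of the note.
\item
{\em The stake process.}
The long-run utility is derived in \cite{TY23} by changing variables, constructing a submartingale,
and identifying its limit through an equation that the limit satisfies.
We use the one-step identity \eqref{eq:odds} and the divergence of the harmonic series.
\end{itemize}

Several ingredients are not ours.
The principle that extra revenue is paid for by overbidding penalties underlies the design in
\cite{CS23}, and it is used in the last part of the proof in \cite{TY23}.
The closing comparison with the two jumps of the utility is that of \cite{TY23}, and UIC is
Vickrey's argument \cite{Vic61}.
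The stake process is a P\'olya urn with unequal reinforcements, in which the stronger color is well
known to take over. This is usually shown by embedding the urn in a branching process
(see \cite[Section V.9]{AN72} and \cite{Jan25}), or by supermartingales built from ratios of the two
colors \cite{Beg05, MF09}. Our argument is an elementary variant of the latter method.
No result from these works is assumed below.

Section \ref{sc2} describes the strategies and utilities, and computes the miner's long-run utility.
Section \ref{sc3} defines the auction and proves the truncation inequality.
Section \ref{sc4} states and proves the theorem, and Section \ref{sc5} concludes.

\section{Strategies and utilities in the PoS model}
\label{sc2}

We work in the model of \cite{TY23}. A block has $B$ slots. There are more than $B$ users, each
holding one real transaction, and all values and bids are nonnegative.
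The miner chooses the bids that enter the block. The protocol then determines which of them are
confirmed, what they pay, and what the miner receives.

\subsection{Deviations and payoffs}

An honest user bids its value, and an honest miner fills the block as prescribed.
After seeing the other bids, a deviating user may bid any valid amount and add any number of fake
bids. A deviating miner may add fake bids, and may include any of the available bids, with ties
ordered as it likes. A coalition may do all of this at once.
Fake bids have value $0$, and an empty slot counts as a fake bid of amount $0$.
Write $a^+=\max(a,0)$ and $a\wedge b=\min(a,b)$.

\begin{definition}[Strict $\gamma$-utility for the PoS]
\label{def:util}
Fix $\gamma\in(0,1]$. The payoff of a bid $b$ of value $w$ is $w-p$ if it is confirmed at price $p$,
and $-\gamma(b-w)^+$ if it is unconfirmed.
\begin{itemize}[itemsep=3pt]
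\item A user's utility is the expected total payoff of its bids.
\item The miner's return $r$ is its revenue plus the expected total payoff of its fake bids.
Its utility is $\Um(r)$, defined in \eqref{eq:Um} below.
\end{itemize}
The utility of a coalition is the sum of the utilities of its members.
\end{definition}

These expectations are over the protocol's choice of confirmed bids, for a given deviation.
A lottery over deviations yields an average of the resulting utilities, so it needs no separate
treatment.

\subsection{The miner's utility in the long run}

Let $R\ge0$ be the block reward and $r_h\ge0$ the return of an honest miner. Put
\[
G:=r+R,\qquad H:=r_h+R.
\]
Let $M_t$ be the miner's stake at time $t$, and $Y_t$ the total stake of the other miners, who are
honest. Put $N_t:=M_t+Y_t$ and $\pi_t:=M_t/N_t$. Given the history $\mathcal F_t$,
\begin{equation}
\label{eq:urn}
(M_{t+1},Y_{t+1})=
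\begin{cases}
(M_t+G,\;Y_t) & \text{with probability } \pi_t,\\
(M_t,\;Y_t+H) & \text{with probability } 1-\pi_t.
\end{cases}
\end{equation}
The long-run utility is
\begin{equation}
\label{eq:Um}
\Um(r):=\liminf_{t\to\infty}\frac{\E M_t}{t}.
\end{equation}
If $G<0$, the miner's stake can only shrink. We then stop it at zero, so that $\Um(r)=0$, in
agreement with the following formula of \cite[Theorem 2.2]{TY23}.

\begin{theorem}
\label{thm:Um}
If $0<\pi_0<1$, then
\begin{equation}
\label{eq:formula}
\Um(r)=
\begin{cases}
0 & \text{for } r<r_h,\\
\pi_0(r_h+R) & \text{for } r=r_h,\\
r+R & \text{for } r>r_h.
\end{cases}
\end{equation}
In particular, $\Um$ is nondecreasing.
\end{theorem}

\begin{proof}
We may assume $G\ge0$. Since $\E M_{t+1}-\E M_t=G\,\E\pi_t$, it suffices to show that $\E\pi_t$
tends to $0$, $\pi_0$ and $1$ in the three cases.
If $G=H$, then $N_t$ is deterministic and $\E(M_{t+1}\mid\mathcal F_t)=\pi_tN_{t+1}$, so
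$\E\pi_t=\pi_0$ for all $t$.
The other two cases are exchanged by swapping $(M,G)$ and $(Y,H)$. So let $G<H$.

Fix $s\ge1$, and let $A_s$ be the event that $Y$ grows at least once by time $s$.
On $A_s$, for $t\ge s$, we have $Y_t>H$. There the ratio $W_t:=M_t/(Y_t-H)$ is at least $\pi_t$, and
\begin{equation}
\label{eq:odds}
\E(W_{t+1}\mid\mathcal F_t)
=\frac{M_t}{N_t}\cdot\frac{M_t+G}{Y_t-H}+\frac{Y_t}{N_t}\cdot\frac{M_t}{Y_t}
=\Big(1-\frac{H-G}{N_t}\Big)W_t.
\end{equation}
As $N_j\le N_0+Hj$, it follows that
\begin{align*}
\E\pi_t&\le\Prob(A_s^c)+\E(W_t1_{A_s})\\
&\le\prod_{j=0}^{s-1}\Big(1-\frac{Y_0}{N_0+Hj}\Big)
+\E(W_s1_{A_s})\prod_{j=s}^{t-1}\Big(1-\frac{H-G}{N_0+Hj}\Big).
\end{align*}
The last expectation is finite, since $W_s1_{A_s}$ takes finitely many values.
Let $t\to\infty$ and then $s\to\infty$. Both products tend to $0$ because the harmonic series
diverges. Hence $\E\pi_t\to0$.
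\end{proof}

\section{The burning second-price auction and a truncation inequality}
\label{sc3}

We first make the three requirements and the auction precise.

\begin{definition}
A TFM is UIC if, with an honest miner, honesty maximizes each user's utility.
It is MIC if honesty maximizes the miner's utility.
It is $c$-SCP if, for every coalition of the miner and at most $c$ users, honesty of all members
maximizes the coalition's utility.
In each case the bids of the remaining users are held fixed, and need not be truthful.
\end{definition}

\begin{definition}[Burning second-price auction \cite{CS23, TY23}]
\label{def:BSP}
Let $c\ge1$ and $k$ be integers with $\frac{2c}{2c+1}B\le k<B$. Let $\theta\in(0,1]$, and put
$m:=\lfloor\theta k/c\rfloor$. The mechanism $\BSP(\theta)$ works as follows.
\begin{itemize}[itemsep=3pt]
\item The miner is to include the $B$ highest bids, with ties broken arbitrarily.
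The bids in the block are written $b_1\ge\cdots\ge b_B$.
\item A uniformly random set of $m$ of the first $k$ bids is confirmed, each at the price $b_{k+1}$.
\item The miner's revenue is $\theta(b_{k+1}+\cdots+b_B)$ if $m\ge1$, and $0$ if $m=0$.
The rest of the payments is burnt.
\end{itemize}
\end{definition}

The lower bound on $k$ makes the payments cover the revenue, and plays no part in our proofs.
If $m=0$, then the miner's return and each user's utility are $0$ under honesty and at most $0$
otherwise. All three properties then hold, because $\Um$ is nondecreasing.
So we assume $m\ge1$ from now on. Each of the first $k$ bids is confirmed with probability
\[
q:=m/k\le\theta/c.
\]

Consider the miner together with a set $C$ of at most $c$ users, possibly empty.
The {\em honest profile} $v_1\ge v_2\ge\cdots$ is the list of bids present when this coalition is
honest. It consists of the values of the users in $C$ and the fixed outside bids.
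We count each outside bid as a separate user, and number the users by their rank in this list. Put
\[
T:=v_{k+1}+\cdots+v_B.
\]
Under honesty, however ties are broken, the miner's return and the total utility of $C$ are
\begin{equation}
\label{eq:honest}
r_h=\theta T\qquad\text{and}\qquad u_h=q\sum_{i\in C}(v_i-v_{k+1})^+.
\end{equation}

\begin{proposition}
\label{prop:key}
Let $\theta\le\gamma$. Suppose that a deviation of the coalition produces the block
$b_1\ge\cdots\ge b_B$, gives the miner the return $r_h+x$, and gives $C$ the total utility $u_h+y$.
Put $\varepsilon:=b_{k+1}+\cdots+b_B-T$. Then $x\le\theta\varepsilon$, $y\le\theta T$, and
\begin{equation}
\label{eq:key}
x+y\le-(\gamma-\theta)\,\varepsilon^+.
\end{equation}
\end{proposition}

\begin{proof}
The revenue changes by $\theta\varepsilon$ and fake bids have payoff at most $0$, so
$x\le\theta\varepsilon$.

Let $p:=b_{k+1}$ be the new price, and $\delta:=(v_{k+1}-p)^+$ the fall in price.
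Put $w_\ell:=v_i$ if slot $\ell$ holds the real transaction of user $i$, and $w_\ell:=0$ if it holds
a fake bid of the coalition. Define the truncated overbids
\[
d_\ell:=\big((b_\ell\wedge p)-w_\ell\big)^+,\qquad D:=\sum_{\ell=1}^Bd_\ell.
\]
An outside bid has $b_\ell=w_\ell$, so only the coalition's bids contribute to $D$.

\smallskip
{\em Step 1: the overbids cost at least $\gamma D$.}
A bid of the coalition in slot $\ell$ has expected payoff at most
\begin{equation}
\label{eq:slot}
q(w_\ell-p)^+-\gamma d_\ell.
\end{equation}
Indeed, if $w_\ell\ge p$, then $d_\ell=0$, and the bid earns $w_\ell-p$ with probability at most $q$
and at most $0$ otherwise.
If $w_\ell<p$, the bid loses $p-w_\ell\ge d_\ell$ when confirmed and
$\gamma(b_\ell-w_\ell)^+\ge\gamma d_\ell$ when not, so it loses at least $\gamma d_\ell$ either way.

Each user in $C$ has only one real transaction. So the first terms in \eqref{eq:slot}, summed over
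the coalition's slots, come to at most
\[
q\sum_{i\in C}(v_i-p)^+\le u_h+qc\,\delta\le u_h+\theta\delta.
\]
Bids left out of the block have payoff at most $0$. Therefore $y\le\theta\delta\le\theta T$, and
\begin{equation}
\label{eq:step1}
x+y\le\theta(\varepsilon+\delta)-\gamma D.
\end{equation}

\smallskip
{\em Step 2: $D\ge\varepsilon+\delta$.}
The nonzero $w_\ell$ come from distinct entries of the honest profile, whose $B$ largest entries are
$v_1,\ldots,v_B$. Also $v_{k+1}\wedge p=v_{k+1}-\delta$. Hence
\[
\sum_{\ell=1}^B(b_\ell\wedge p)=kp+T+\varepsilon,
\qquad
\sum_{\ell=1}^B(w_\ell\wedge p)\le\sum_{\ell=1}^B(v_\ell\wedge p)\le kp+T-\delta.
\]
Since $d_\ell\ge(b_\ell\wedge p)-(w_\ell\wedge p)$, subtraction gives $D\ge\varepsilon+\delta$.

\smallskip
Thus $D\ge\varepsilon^+$, and \eqref{eq:step1} gives $x+y\le-(\gamma-\theta)D$.
This proves \eqref{eq:key}.
\end{proof}

The coalition has two sources of profit, a higher revenue and a lower price, and Step 2 charges both
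to the same quantity $D$.
For $\theta=\gamma$, inequality \eqref{eq:key} reads $x+y\le0$, which is the side contract proofness
found in \cite{CS23} for a miner whose utility is its return.
For $\theta<\gamma$ it leaves a margin, which will absorb the upward jump of $\Um$.

\section{The auction with a minimum tick}
\label{sc4}

The hypotheses are those of \cite[Assumption 4.1]{TY23}.
As in the proof given there, the bound in (ii) applies to the honest profile from which the
coalition deviates.

\begin{assump}
\label{assump}
There are constants $\Delta>0$ and $\kappa>0$ such that:
\begin{enumerate}[itemsep=3pt]
\item[(i)] every bid, honest or not, belongs to $\{0,\Delta,2\Delta,\ldots\}$;
\item[(ii)] the honest profile satisfies $T=v_{k+1}+\cdots+v_B\le\kappa$.
\end{enumerate}
\end{assump}

\begin{theorem}[Tang and Yao]
\label{thm:main}
Suppose that Assumption \ref{assump} holds, that $0<\pi_0<1$ and $\Delta>(1-\pi_0)R/\gamma$, and that
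\begin{equation}
\label{eq:range}
0<\theta\le\overline\theta:=\min\left(\frac{\pi_0R}{(1-\pi_0)\kappa},\;
\frac{\gamma\Delta-(1-\pi_0)R}{(1-\pi_0)\kappa+\Delta}\right).
\end{equation}
Then $\BSP(\theta)$ is UIC, MIC and $c$-SCP for the utilities of Definition \ref{def:util}.
\end{theorem}

We make two remarks before the proof. First, $\theta\le\overline\theta$ is equivalent to the pair of
inequalities
\begin{align}
(1-\pi_0)\theta\kappa-\pi_0R&\le0, \label{eq:down}\\
(1-\pi_0)(\theta\kappa+R)-(\gamma-\theta)\Delta&\le0, \label{eq:up}
\end{align}
and \eqref{eq:up} forces $\theta<\gamma$.

Second, both inequalities are necessary when $\kappa/\Delta$ and $\theta k/c$ are positive integers.
Take $v_1=\cdots=v_k=\kappa+2\Delta$ and $v_{k+1}=\kappa$, with all other bids $0$.
If the miner colludes with users $1,\ldots,c$ and leaves out user $k+1$, then $x=-\theta\kappa$ and
$y=\theta\kappa$.
If instead it has user $k+1$ bid $\kappa+\Delta$, as in \cite[Proposition 3.3]{TY23}, then
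$x=\theta\Delta$ and $y=-\gamma\Delta$.
By \eqref{eq:formula}, the coalition gains exactly the left side of \eqref{eq:down} in the first
case, and of \eqref{eq:up} in the second.

\medskip
Theorem \ref{thm:main} follows from the next three lemmas. Only the last one uses
Assumption \ref{assump}.

\begin{lemma}[UIC]
$\BSP(\theta)$ is UIC for every $\theta\in(0,1]$.
\end{lemma}

\begin{proof}
Let $v$ be the user's value, and $a$ the $k$-th highest bid of the other users.
Honesty yields $q(v-a)^+$.
Under any deviation, a positive payoff can come only from the user's real transaction, and only if
it is among the first $k$ bids.
In that case one of the $k$ highest other bids is not among the first $k$, so the price is at least
$a$. The utility is therefore at most $q(v-a)^+$.
\end{proof}

\begin{lemma}[MIC]
If $0<\pi_0<1$ and $0<\theta\le\gamma$, then $\BSP(\theta)$ is MIC.
\end{lemma}

\begin{proof}
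With $C=\emptyset$, inequality \eqref{eq:key} gives $x\le0$, and $\Um$ is nondecreasing.
\end{proof}

\begin{lemma}[$c$-SCP]
Under the hypotheses of Theorem \ref{thm:main}, $\BSP(\theta)$ is $c$-SCP.
\end{lemma}

\begin{proof}
A deviation changes the coalition's utility by $g:=\Um(r_h+x)-\Um(r_h)+y$, where $r_h=\theta T$.
We apply Proposition \ref{prop:key} on each branch of \eqref{eq:formula}.
If $x=0$, then $g=y\le0$ by \eqref{eq:key}.
If $x<0$, then $y\le\theta T$, $T\le\kappa$ and \eqref{eq:down} give
\[
g=y-\pi_0(\theta T+R)\le(1-\pi_0)\theta\kappa-\pi_0R\le0.
\]
If $x>0$, then $\varepsilon\ge x/\theta>0$. Since $\varepsilon$ is a multiple of $\Delta$, we get
$\varepsilon\ge\Delta$. Now \eqref{eq:key}, $T\le\kappa$ and \eqref{eq:up} give
\[
g=(1-\pi_0)(\theta T+R)+x+y\le(1-\pi_0)(\theta\kappa+R)-(\gamma-\theta)\Delta\le0. \qedhere
\]
\end{proof}

\section{Conclusions}
\label{sc5}

The Tang--Yao theorem comes down to an estimate for a single block.
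When $\theta\le\gamma$, a coalition that raises the sum of the last $B-k$ bids by $\varepsilon>0$
loses at least $(\gamma-\theta)\varepsilon$ in combined return and user utility.
Truncation at the final price proves this without reference to how the block was produced.
The tick turns it into a loss of at least $(\gamma-\theta)\Delta$, and the PoS dynamics enter only
through formula \eqref{eq:formula}.

Proposition \ref{prop:key} involves neither the tick nor the stake process.
It may therefore be of use for other models of the miner's utility, such as those with time-dependent
rewards or proof-of-work costs that are mentioned in \cite{TY23}.

\end{document}
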